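\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}


\begin{document}

\title{Tight Bounds for Greedy Inference of Decision Trees from
Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Suppose that all realizable rules of a decision rule system can be found by a
decision tree of depth $h$, and that each attribute occurs in the rules with at
most $k\geq 2$ values. Durdymyradov and Moshkov gave a greedy algorithm that
simulates a tree of depth $O(h^{3}\ln k)$ for this problem. We show that their
bound is tight up to a constant factor. We also determine how much other greedy
choices can gain. Every algorithm that never queries a dominated attribute needs
depth $\Omega (h^{2}\ln k)$ in the worst case, and giving a rule of length $l$
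the weight $2^{l}$ attains this order. More generally, for fixed $\mu >0$, the
greedy algorithm with weights $\mu ^{l}$ has worst-case depth exponential in $h$
if $\mu <1$, cubic if $\mu =1$, and quadratic if $\mu >1$. For rules of length
at most $d$, where $64\leq d\leq h$ and $d\ln k\geq \ln h\ln \ln h$, the cubic
and quadratic orders become $\Theta (d^{2}h\ln k)$ and $\Theta (dh\ln k)$.
\end{abstract}

\section{Introduction\label{S1}}

A decision tree is turned into a system of decision rules by listing its paths.
In the opposite direction, we are given a system $S$ of rules
\begin{equation*}
(a_{i_{1}}=\delta _{1})\wedge \cdots \wedge (a_{i_{m}}=\delta _{m})\rightarrow
\sigma
\end{equation*}
and want to query few attributes of an unknown input in order to find all rules
whose left-hand sides are true. The least number of queries that always suffices
is denoted by $h_{EAR}(S)$.

Durdymyradov and Moshkov bounded this quantity in \cite{DM23a}. Since the
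corresponding trees can be very large, they proposed in \cite{DM23b} to simulate
a tree on one input at a time. Their first algorithm works in rounds. Each round
queries a node cover of the hypergraph of the remaining rules, and the cover is
assembled from whole rules. In \cite{DM24}, they instead built a cover of the
longest rules by the greedy set cover algorithm. The resulting algorithm
$\mathcal{A}^{EAR}$ simulates a tree of depth at most
\begin{equation}
h_{EAR}(S)^{3}\ln (k(S)+1)+h_{EAR}(S),  \label{E1}
\end{equation}
where $k(S)$ is the maximum number of values of an attribute in $S$. They
expected this algorithm to outperform the first one on long rules. Simulation
algorithms were later compared experimentally in \cite{DM25}. We are not aware
of an earlier lower bound for $\mathcal{A}^{EAR}$.

Three other lines of work are close to the subject of this paper:

\begin{itemize}
\item Greedy covering. Sets of geometrically decreasing sizes force the greedy
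set cover algorithm to lose a logarithmic factor \cite{Johnson74}. A tight
analysis of greedy decision trees for explicitly listed, equiprobable hypotheses
is given in \cite{LLM19}.

\item Adaptive submodular covering \cite{DHK13,GB10}. The theorem of Guillory
and Bilmes \cite{GB10}, applied to the total length of the remaining rules,
gives a greedy algorithm whose approximation ratio is logarithmic in the size of
the system. Together with a count of the distinct left-hand sides, this already
yields depth $O(h_{EAR}(S)^{2}\ln (k(S)+1))$.

\item Branching rules for satisfiability. Jeroslow and Wang \cite{JW90} give a
clause of length $l$ the weight $2^{-l}$. Ouyang \cite{Ouyang98} showed that
several popular branching rules can produce exponentially large search trees on
easy formulas.
\end{itemize}

The bound (\ref{E1}) is essentially a product of three estimates: the number of
rounds, the minimum size of a cover, and the loss of greedy covering. Each
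factor is controlled by a different lower bound on $h_{EAR}(S)$, so one might
expect that they cannot all be large at once. We show that they can, and we then
study the effect of changing the greedy choice.

Let $\mathcal{A}_{\mu }$ be the algorithm that, after every answer, gives each
remaining rule of length $l$ the weight $\mu ^{l}$ and queries an attribute
whose rules have the largest total weight. Consider systems with rules of length
at most $d$, with $k(S)\leq k$, and with $h_{EAR}(S)\leq h$, where
$64\leq d\leq h$ and $k\geq 2$. We obtain the following bounds.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llc}
\hline
Algorithm & Worst-case depth & Theorem \\ \hline
$\mathcal{A}^{EAR}$ & $\Theta (d^{2}h\ln k)$ & \ref{T1} \\
any greedy algorithm & $\Omega (dh\ln k)$ & \ref{T2} \\
$\mathcal{A}_{\mu }$, $\mu \geq 1$ &
$\Theta \bigl(dh\ln k\cdot \min \{d,\,1+\frac{1}{\ln \mu }+
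\frac{\ln \mu }{\ln k}\}\bigr)$ & \ref{T3} \\
$\mathcal{A}_{\mu }$, fixed $\mu <1$ & at least $h\,2^{\Omega (d)}$ as
$d\rightarrow \infty $ & \ref{T4} \\ \hline
\end{tabular}
\end{center}

The lower bounds hold for all these $d,k,h$. The matching upper bounds are
proved under the condition $d\ln k\geq \ln h\ln \ln h$. This condition is
automatic for $d=h$, which is the setting of (\ref{E1}). In the second row,
``greedy'' means only that the algorithm never queries an attribute dominated by
another one in the sense of Section \ref{S2.2}. Its running time is not
restricted. Thus the order of (\ref{E1}) cannot be improved for
$\mathcal{A}^{EAR}$, and other greedy algorithms can remove one factor
$h_{EAR}(S)$ from it, but no more.

The lower bounds come from one construction. It combines the geometric sets of
\cite{Johnson74} with the classical elimination procedure for finding a sink of
a directed graph \cite{Rosenberg73}, which lets us make every useful attribute
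rare. For the upper bounds, we strengthen the counting argument of
\cite[Lemma 4]{DM24}: we show that the number of rules must be smaller when all
attributes are rare. Without this step, our upper bounds would contain
$\ln (ekh/d)$ in place of $\ln k$.

The rest of the paper has four sections. Definitions are collected in Section
\ref{S2}. Section \ref{S3} presents the counting lemmas and the construction.
The algorithms are analyzed in Section \ref{S4}, and Section \ref{S5} concludes.

\section{Main Definitions and Notation\label{S2}}

We use the notation of \cite{DM24} and add the notions of domination and of a
greedy decision tree.

\subsection{Decision Rule Systems\label{S2.1}}

Let $\omega =\{0,1,2,\ldots \}$. A \emph{decision rule} $r$ has the form
displayed in Section \ref{S1}, with $m\geq 0$ different attributes and with
$\delta _{1},\ldots ,\delta _{m},\sigma \in \omega $. We write $A(r)$ for its
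set of attributes, $K(r)$ for the set of equations in its left-hand side, and
$l(r)=m$ for its \emph{length}.

A \emph{decision rule system} $S$ is a finite nonempty set of rules. We denote
by $A(S)$ the set of its attributes, by $n(S)$ their number, and by $d(S)$ the
largest length of a rule. Let $V_{S}(a)$ be the set of values with which $a$
occurs in $S$, and let $k(S)=\max_{a}|V_{S}(a)|$. An \emph{input} assigns to
each $a\in A(S)$ an element of $EV_{S}(a)=V_{S}(a)\cup \{\ast \}$, where $\ast $
stands for any value outside $V_{S}(a)$. A rule is \emph{realizable} for an
input if the input satisfies all its equations. The problem $EAR(S)$ is to find
the set of realizable rules.

The set $S^{+}$ contains one rule of $S$ for each nonempty left-hand side that
occurs in $S$. The set $S^{\max }$ consists of the longest rules of $S^{+}$. A
\emph{node cover} of a set of rules is a set of attributes that meets $A(r)$ for
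each of its rules of positive length. The minimum size of a node cover of $S$ is
$\beta (S)$.

A set $\alpha $ of equations $a=\delta $ is \emph{consistent} if it gives no
attribute two values. A consistent set $\alpha $ \emph{refutes} a rule $r$ if
$K(r)\cup \alpha $ is not consistent; otherwise $r$ \emph{survives}. The set
$S_{\alpha }$ is obtained by deleting the refuted rules from $S$ and removing
the equations of $\alpha $ from the surviving ones.

\subsection{Decision Trees\label{S2.2}}

In a \emph{decision tree over} $S$, each working (nonterminal) node queries an
attribute $a\in A(S)$ and has one outgoing edge for each element of $EV_{S}(a)$.
Terminal nodes are labeled with subsets of $S$. For a path $\xi $ from the root,
let $K(\xi )$ be the set of equations recording the answers along it. The tree
\emph{solves} $EAR(S)$ if the following holds for every path $\xi $ to a
terminal node with consistent $K(\xi )$: each rule $r$ in the terminal label
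satisfies $K(r)\subseteq K(\xi )$, and $K(\xi )$ refutes all other rules. The
\emph{depth} of a tree is the largest number of queries on a path, and
$h_{EAR}(S)$ is the least depth of a tree solving $EAR(S)$. Repeated queries can
be deleted, so we assume that no attribute is queried twice on a path.

Let $Q$ be a set of rules. An attribute $b$ \emph{dominates} an attribute $a$ in
$Q$ if

\begin{itemize}
\item all rules of $Q$ that contain $a$ or $b$ have the same length, and

\item for every $\delta \in \omega \cup \{\ast \}$, the number of rules of $Q$
refuted by $b=\delta $ is greater than the number of rules of $Q$ containing $a$.
\end{itemize}

In other words, the worst answer about $b$ removes more rules than any answer
about $a$ can affect. A decision tree is \emph{greedy} if, at each working node
reached with answers $\alpha $, the queried attribute is not dominated in
$(S_{\alpha })^{+}$.

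This is a weak requirement. It holds if the tree maximizes the total weight of
the rules containing the queried attribute, for any positive weights that depend
only on the length, even if the weights change from node to node. It also holds
if the tree maximizes the guaranteed or the expected decrease of
$\sum_{r\in (S_{\alpha })^{+}}w(l(r))$ for a positive nondecreasing function
$w$.

Throughout the paper, $d,k,h$ are integers with
\begin{equation*}
64\leq d\leq h,\qquad k\geq 2,
\end{equation*}
and constants in asymptotic notation are absolute unless stated otherwise. Let
$\Sigma (d,k,h)$ be the set of systems $S$ with $n(S)>0$, $d(S)\leq d$,
$k(S)\leq k$, and $h_{EAR}(S)\leq h$. For an algorithm $\mathcal{A}$, let
$H(\mathcal{A};d,k,h)$ be the maximum, over $S\in \Sigma (d,k,h)$, of the depth
of the tree simulated by $\mathcal{A}$. We put
\begin{equation*}
\Lambda =d\ln k+\ln h\ln \ln h.
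\end{equation*}
Then $\Lambda \leq 2d\ln k$ under the condition
\begin{equation}
d\ln k\geq \ln h\ln \ln h,  \label{E2}
\end{equation}
which holds, in particular, when $d=h$.

\section{Auxiliary Statements\label{S3}}

We begin with the tools for the upper bounds and then describe the systems used
in the lower bounds.

\subsection{Frequent Attributes\label{S3.1}}

\begin{lemma}
\label{L1} (Lemmas 1--3 of \cite{DM24}, which follow from \cite{DM23a}) Let $S$
be a decision rule system with $n(S)>0$. Then $\beta (S)\leq h_{EAR}(S)$ and
$d(S)\leq h_{EAR}(S)$. If $\alpha $ is a consistent set of equations $a=\delta $
with $a\in A(S)$ and $\delta \in EV_{S}(a)$, and $S_{\alpha }\neq \emptyset $,
then $h_{EAR}(S_{\alpha })\leq h_{EAR}(S)$.
\end{lemma}

Consequently, if $S\in \Sigma (d,k,h)$ and $S_{\alpha }$ has a rule of positive
length, then $S_{\alpha }\in \Sigma (d,k,h)$. Also, the choice $d=h$ places no
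additional restriction on the length of rules.

A consistent set of equations will be called a \emph{union} for $S$ if it is the
union of the sets $K(r)$ over some rules $r\in S$. The next lemma extends the
argument of \cite[Lemma 4]{DM24} from rules to unions.

\begin{lemma}
\label{L2} Let $S\in \Sigma (d,k,h)$. Every union for $S$ has at most
$h_{EAR}(S)$ equations. If $y\geq 1$ and $ty\geq h$, then at most $(eky)^{t}$
unions have at most $t$ equations. In particular, $\ln |S^{+}|\leq d\ln (ekh)$.
\end{lemma}

\begin{proof}
Fix a tree of minimum depth solving $EAR(S)$. Given a union $U$, consider the
input that satisfies $U$ and is equal to $\ast $ on all other attributes. Let
$\xi $ be its path. No rule with $K(r)\subseteq U$ is refuted by $K(\xi )$, so
all these rules satisfy $K(r)\subseteq K(\xi )$. Hence $U$ is exactly the set of
answers on $\xi $ that differ from $\ast $. This proves the first claim.

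The positions and values of these answers determine $\xi $, and therefore $U$.
So the number of unions with at most $t$ equations does not exceed
\begin{equation*}
\sum_{j\leq t}\binom{h}{j}k^{j}\leq (ky)^{t}\sum_{j}\binom{h}{j}y^{-j}\leq
(ky)^{t}e^{h/y}\leq (eky)^{t}.
\end{equation*}
For the last claim, take $t=d$ and $y=h$.
\end{proof}

For a probability distribution $\pi $ on $S^{+}$, denote
\begin{equation*}
p(\pi )=\max_{a}\pi \{r:a\in A(r)\},\qquad u(\pi )=-\ln \max_{r}\pi (r).
\end{equation*}
If $\pi $ is uniform on $m$ rules, then $u(\pi )=\ln m$, and $p(\pi )$ is the
largest fraction of these rules covered by one attribute. The following lemma
says that, when there are many rules, this fraction is much larger than $1/h$.

\begin{lemma}
\label{L3} Let $S\in \Sigma (d,k,h)$, let $\pi $ be a distribution on $S^{+}$,
and let $x=hp(\pi )$. Then $x\geq 1$ and
\begin{equation*}
u(\pi )\leq d\ln (16ekx^{2})+4x\ln h.
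\end{equation*}
\end{lemma}

\begin{proof}
Write $p=p(\pi )$. Since $S$ has a node cover of size at most $h$, we have
$x\geq 1$. Let $\nu =\lfloor 1/(2dp)\rfloor +1$, and draw $r_{1},\ldots ,r_{\nu}$
independently from $\pi $. We will find a small set of tuples that has large
probability.

Call a tuple \emph{disjoint} if the sets $A(r_{i})$ are pairwise disjoint. Any
$\nu -1$ rules contain at most $1/(2p)$ attributes, so a random rule avoids
these attributes with probability at least $1/2$. Hence the tuple is disjoint
with probability at least $2^{1-\nu }$. For a disjoint tuple, the set
$U=\bigcup_{i}K(r_{i})$ is a union. In particular, $\nu \leq h$ by Lemma
\ref{L2}.

For a disjoint tuple, let $U_{i}=\bigcup_{j\neq i}K(r_{j})$. By Lemma \ref{L1},
the system $S_{U_{i}}$ has a node cover $B(U_{i})$ of size at most $h$. We fix
this cover as a function of $U_{i}$ alone and put
\begin{equation*}
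E_{i}=B(U_{i})\cap A(r_{i}).
\end{equation*}
Condition on disjointness and on all rules except $r_{i}$. Then $B(U_{i})$ is
fixed, and $r_{i}$ has the distribution $\pi $ conditioned on an event of
probability at least $1/2$. The conditional expectation of $|E_{i}|$ is
therefore at most $2ph=2x$. Call a tuple \emph{good} if it is disjoint and
$\sum_{i}|E_{i}|\leq 4x\nu $. By Markov's inequality, the tuple is good with
probability at least $2^{-\nu }$.

We now count good tuples. Their unions have at most $\nu d$ equations, and
$\nu d\cdot 2x\geq h$. By Lemma \ref{L2}, there are at most $(2ekx)^{\nu d}$
such unions. Fix one of them, $U$, together with one good tuple
$(r_{1},\ldots ,r_{\nu })$ that has this union, and its sets $E_{i}$.

Let $(r_{1}^{\prime },\ldots ,r_{\nu }^{\prime })$ be any disjoint tuple with
the union $U$. Rules of $S^{+}$ have different left-hand sides, so this tuple is
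determined by the map $f$ that sends each attribute of $U$ to the index $j$ of
the rule $r_{j}^{\prime }$ containing it. Suppose that $A(r_{j}^{\prime })$
meets $A(r_{i})$. Since $K(r_{j}^{\prime })\subseteq U$, the rule
$r_{j}^{\prime }$ survives $U_{i}$, and its remaining attributes form the
nonempty set $A(r_{j}^{\prime })\cap A(r_{i})$. This set meets $B(U_{i})$, and
hence it meets $E_{i}$. We have shown that
\begin{equation*}
f(A(r_{i}))=f(E_{i})\quad \text{for }i=1,\ldots ,\nu .
\end{equation*}
Thus, once $f$ is chosen on all sets $E_{i}$, each attribute of $r_{i}$ has at
most $|E_{i}|$ possible images. By the inequality of arithmetic and geometric
means, the number of possible maps $f$ is at most
\begin{equation*}
\nu ^{\sum_{i}|E_{i}|}\prod_{i=1}^{\nu }|E_{i}|^{d}\leq h^{4x\nu }(4x)^{\nu d}.
\end{equation*}

Each tuple has probability at most $e^{-\nu u(\pi )}$. Therefore
\begin{equation*}
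2^{-\nu }\leq e^{-\nu u(\pi )}(8ekx^{2})^{\nu d}h^{4x\nu }.
\end{equation*}
Taking logarithms and dividing by $\nu $ completes the proof.
\end{proof}

We next turn Lemma \ref{L3} into a bound on the number of steps of a greedy
process.

\begin{lemma}
\label{L4} Let $\kappa \geq 1$ and $b\geq 0$. For $t=1,\ldots ,T$, let
$S_{t}\in \Sigma (d,k,h)$, let $\pi _{t}$ be a distribution on $S_{t}^{+}$, and
let $v_{t}$ be a real number with $-b\leq v_{t}\leq u(\pi _{t})$. Suppose that
$v_{t+1}\leq v_{t}-p(\pi _{t})/\kappa $ for $t<T$. Then
$T=O(\kappa h(\Lambda +b))$.
\end{lemma}

\begin{proof}
Put $J_{0}=2d\ln (16ek)$ and $J=d\ln (ekh)$. By Lemma \ref{L2}, $v_{t}\leq J$
for all $t$. For an integer $j$, define
\begin{equation*}
\psi (j)=
\begin{cases}
1, & j<J_{0}, \\
e^{-j/(8d)}+(16\ln h)/j, & j\geq J_{0}.
\end{cases}
\end{equation*}
Let $v_{t}\in \lbrack j,j+1)$ and $x=hp(\pi _{t})$. We claim that
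$1/x\leq \psi (j)$. For $j<J_{0}$, this is the inequality $x\geq 1$. For
$j\geq J_{0}$, Lemma \ref{L3} gives $j/2\leq 2d\ln x+4x\ln h$. So
$x\geq e^{j/(8d)}$ or $x\geq j/(16\ln h)$, and the claim follows.

Hence at most $\kappa h\psi (j)+1$ of the numbers $v_{t}$ lie in $[j,j+1)$. We
sum over $\lfloor -b\rfloor \leq j\leq J$. Since $J/J_{0}\leq \ln h$,
\begin{equation*}
\sum_{j}\psi (j)\leq (b+J_{0}+2)+(8d+1)+16(1+\ln \ln h)\ln h=O(\Lambda +b).
\end{equation*}
The number of terms is at most $b+J+2$, and $J=O(h\Lambda )$ because $d\leq h$.
The bound on $T$ follows.
\end{proof}

\subsection{Systems with Decoys\label{S3.2}}

We fix the parameters
\begin{equation*}
g=\left\lfloor \frac{d}{64}\right\rfloor ,\qquad q=16g,\qquad
N=\left\lfloor \frac{h}{4q}\right\rfloor ,\qquad
L=\left\lfloor \frac{q}{2}\log _{2}k\right\rfloor .
\end{equation*}
They satisfy $d/8\leq q\leq d/4$, $Nq\geq h/8$, $L\geq (d/32)\log _{2}k$, and
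$qg\leq 2^{q/2}$. Therefore
\begin{equation}
NgL\geq 2^{-12}dh\log _{2}k,\qquad qg2^{L}\leq k^{q}.  \label{E3}
\end{equation}

A \emph{layout} consists of a nonempty set $C\subseteq \{0,\ldots ,k-1\}^{q}$ of
\emph{addresses} and, for each $c\in C$, a set $Z_{c}$ of at most $q$ attributes
and a nonempty set $F_{c}$ of assignments $Z_{c}\rightarrow \{0,1\}$. The
attributes in the sets $Z_{c}$ are called \emph{decoys}.

Given a layout, take new attributes $s_{ij}$ for $1\leq i<j\leq q$ and $y_{ij}$
for $1\leq i,j\leq q$. We call them \emph{main} attributes. For each
$i\in \{1,\ldots ,q\}$, each $c=(c_{1},\ldots ,c_{q})\in C$, and each
$f\in F_{c}$, form the rule
\begin{equation*}
\bigwedge_{j>i}(s_{ij}=0)\wedge \bigwedge_{j<i}(s_{ji}=1)\wedge
\bigwedge_{j=1}^{q}(y_{ij}=c_{j})\wedge \bigwedge_{z\in Z_{c}}(z=f(z))
\rightarrow 0.
\end{equation*}
We say that this rule belongs to \emph{group} $i$. The \emph{system of the
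layout} consists of $N$ copies of this set of rules on pairwise disjoint sets of
attributes.

\begin{lemma}
\label{L5} The system of any layout belongs to $\Sigma (d,k,h)$.
\end{lemma}

\begin{proof}
The rules have length less than $3q\leq d$, and each attribute has at most $k$
values. It remains to solve the problem for one copy with at most $4q$ queries.

Any answer to $s_{ij}$ refutes all rules of group $i$ or all rules of group $j$.
So at most $q-1$ queries refute all groups except possibly one, say group $i$.
Query the main attributes of this group that are still unknown; there are at
most $2q-1$ of them. If the values of $y_{i1},\ldots ,y_{iq}$ form an address
$c\in C$, query $Z_{c}$ as well. Now every surviving rule of the copy has all
its attributes queried.
\end{proof}

Suppose that only decoys have been queried in some copy. Then its surviving
rules still have pairwise different nonempty left-hand sides. Moreover, neither
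the survival of the rule given by $(i,c,f)$ nor its remaining length depends on
$i$. A main attribute occurs in at most two groups. This gives the following
property.

\begin{itemize}
\item[(R)] Take the surviving rules of this copy with addresses in any given
subset of $C$, and give them positive weights that depend only on their
remaining lengths. Then the rules containing a given main attribute carry at
most the fraction $2/q$ of the total weight.
\end{itemize}

In all layouts but the last, the addresses are divided into \emph{blocks}.
Addresses of one block have the same set of decoys, and different blocks have
disjoint sets of decoys. The \emph{standard blocks} are $gL$ blocks: for each
$s=0,\ldots ,L-1$, there are $g$ blocks with $2^{s}$ addresses each. By
(\ref{E3}), there are enough addresses. In any nonempty collection of standard
blocks, a largest block contains more than the fraction $1/(2g)=8/q$ of the
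addresses.

Let $S^{\circ }$ be the system of the layout with standard blocks, with $q$
decoys in each block, and with each $F_{c}$ consisting of all $2^{q}$
assignments.

\begin{lemma}
\label{L6} Choose a copy in $S^{\circ }$, a nonempty collection of its blocks,
and an integer $t$ with $0\leq t<q$. In each chosen block, assign values from
$\{0,1\}$ to exactly $t$ decoys. Let $Q$ consist of the surviving rules of these
blocks, with the assigned decoys removed, together with any rules over
attributes of the other copies. Then some decoy dominates in $Q$ all main
attributes of the chosen copy and all attributes that do not occur in $Q$.
\end{lemma}

\begin{proof}
Let $Q$ have $m$ rules in the chosen copy. They all have length $3q-1-t$, and
each address in a chosen block contributes $q2^{q-t}$ of them. Let $b$ be an
unassigned decoy of a largest chosen block. It occurs in more than $8m/q$ rules.
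Half of these contain $b=0$ and half contain $b=1$, so every answer about $b$
refutes more than $4m/q$ rules. By (R), a main attribute of the copy occurs in
at most $2m/q$ rules.
\end{proof}

\section{Algorithms\label{S4}}

We first analyze the algorithm of \cite{DM24}, then arbitrary greedy trees, and
finally the algorithms $\mathcal{A}_{\mu }$. None of the lower bounds depends on
how ties are broken.

\subsection{Algorithm $\mathcal{A}^{EAR}$\label{S4.1}}

\noindent \emph{Algorithm} $\mathcal{A}^{EAR}$ \cite{DM24} \medskip

\noindent Let $\alpha $ be the set of answers received so far. If $S_{\alpha }$
has no rule of positive length, output the surviving rules. Otherwise, perform
the following round. Build a node cover of $(S_{\alpha })^{\max }$ by repeatedly
adding an attribute that occurs in the largest number of its uncovered rules
(the one with the least index in case of a tie). Then query all attributes of
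the cover. \medskip

More generally, an algorithm \emph{uses greedy covers} if it works in the same
way, except that the added attribute may be any attribute that is not dominated
in the set of uncovered rules. Clearly, $\mathcal{A}^{EAR}$ uses greedy covers.

\begin{theorem}
\label{T1} On the system $S^{\circ }\in \Sigma (d,k,h)$, any algorithm that uses
greedy covers makes at least $2^{-15}d^{2}h\log _{2}k$ queries for every input
without the symbol $\ast $. On the other hand,
$H(\mathcal{A}^{EAR};d,k,h)=O(dh\Lambda )$. Hence, under the condition
(\ref{E2}),
\begin{equation*}
H(\mathcal{A}^{EAR};d,k,h)=\Theta (d^{2}h\ln k).
\end{equation*}
\end{theorem}

\begin{proof}
Fix an input without $\ast $. We show by induction on $t\leq q$ that the first
$t$ rounds query exactly $t$ decoys in every block of every copy, and nothing
else. Suppose that this holds for some $t<q$, and let $\alpha $ be the set of
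answers. All rules of $S_{\alpha }^{\circ }$ have length $3q-1-t$ and different
left-hand sides, so the next round must cover all of them.

As long as only decoys have been added to the cover, the uncovered rules are the
surviving rules of some blocks. By Lemma \ref{L6}, all main attributes, and all
attributes that occur in no uncovered rule, are dominated. So the next attribute
added is an unqueried decoy of an uncovered block. It covers this block and no
other. Thus the cover contains exactly one new decoy from each block, which
completes the induction. The first $q$ rounds make $qNgL$ queries. The lower
bound follows from (\ref{E3}) and $q\geq d/8$.

For the upper bound, consider a round on a system $S\in \Sigma (d,k,h)$ with
previous answers $\alpha $. Let $\pi _{t}$ be the uniform distribution on the
$m_{t}$ rules that are uncovered before the $t$th attribute is added. Then
$m_{t+1}=(1-p(\pi _{t}))m_{t}$. Apply Lemma \ref{L4} with $S_{t}=S_{\alpha }$,
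$v_{t}=\ln m_{t}$, $\kappa =1$, and $b=0$. It shows that the cover has
$O(h\Lambda )$ attributes. Every round decreases the maximum length of a
surviving rule, so there are at most $d$ rounds.
\end{proof}

\begin{corollary}
\label{C1} For all $h\geq 64$ and $k\geq 2$, we have
$H(\mathcal{A}^{EAR};h,k,h)=\Theta (h^{3}\ln k)$. Thus the bound (\ref{E1}) is
tight up to an absolute constant factor.
\end{corollary}

The lower bound of Theorem \ref{T1} also applies to the average number of
queries under any distribution on inputs without $\ast $. The number of rules in
$S^{\circ }$ is exponential in $d\ln k$. This is unavoidable, since by
\cite[Lemma 5]{DM24} a round of $\mathcal{A}^{EAR}$ makes at most $h\ln |S|+1$
queries.

Let us compare $\mathcal{A}^{EAR}$ with the algorithm of \cite{DM23b}, which
builds each cover by repeatedly adding all attributes of an uncovered rule. The
rules chosen in one round have disjoint sets of attributes, so their left-hand
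sides form a union. By Lemmas \ref{L1} and \ref{L2}, the round makes at most
$h_{EAR}(S)$ queries. The depth is therefore at most $d(S)h_{EAR}(S)$. This is a
form of the classical quadratic bound on depth in terms of certificates
\cite{BI87,HH87,Tardos89}. On $S^{\circ }$, the depth for $\mathcal{A}^{EAR}$ is
larger by a factor $\Omega (d\ln k)$. So, in the worst case, long rules favor
the older algorithm, contrary to the expectation in \cite{DM24}. We make no
claim about typical systems.

\subsection{Arbitrary Greedy Algorithms\label{S4.2}}

An algorithm that uses greedy covers chooses a whole cover before it sees any of
the new answers. We now allow it to react to every answer.

\begin{theorem}
\label{T2} Every greedy decision tree solving $EAR(S^{\circ })$ has depth at
least $NgL\geq 2^{-12}dh\log _{2}k$.
\end{theorem}

\begin{proof}
Follow the path on which all answers are $\ast $, and fix a copy. Consider the
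first node of this path that queries a main attribute of the copy, or the
terminal node if there is no such query. Before this node, only decoys were
queried in the copy. Each of these queries refutes the rules of its own block
and leaves the other blocks unchanged.

Suppose that no decoy of some block has been queried. The rules of this block
survive and have unqueried attributes, so the node is not terminal. Hence it
queries a main attribute of the copy. By Lemma \ref{L6} with $t=0$, this
attribute is dominated, which is a contradiction. So the path queries a decoy in
each of the $gL$ blocks of each of the $N$ copies.
\end{proof}

\subsection{Weighted Greedy Algorithms $\mathcal{A}_{\protect\mu }$\label{S4.3}}

Let $\mu >0$. The following algorithm simulates a greedy decision tree solving
$EAR(S)$. For a fixed rational $\mu $, it runs in polynomial time. \medskip

\noindent \emph{Algorithm} $\mathcal{A}_{\mu }$ \medskip

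\noindent Let $\alpha $ be the set of answers received so far. If $S_{\alpha }$
has no rule of positive length, output the surviving rules. Otherwise, give each
rule $r\in (S_{\alpha })^{+}$ the weight $\mu ^{l(r)}$, and give each attribute
the total weight of the rules containing it. Query an attribute of maximum
weight (the one with the least index in case of a tie), and repeat. \medskip

Put $\varphi (1)=d$ and, for $\mu >1$,
\begin{equation*}
\varphi (\mu )=\min \left\{ d,\ 1+\frac{1}{\ln \mu }+\frac{\ln \mu }{\ln k}
\right\} .
\end{equation*}

\begin{theorem}
\label{T3} Let $\mu \geq 1$. Then $H(\mathcal{A}_{\mu };d,k,h)$ is
$\Omega (\varphi (\mu )dh\ln k)$ and $O(\varphi (\mu )h\Lambda )$, with
constants independent of $\mu $. Hence, under the condition (\ref{E2}),
\begin{equation*}
H(\mathcal{A}_{\mu };d,k,h)=\Theta (\varphi (\mu )dh\ln k).
\end{equation*}
\end{theorem}

\begin{proof}
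\emph{Upper bound.} Let $\kappa =\sum_{j=0}^{d-1}\mu ^{-j}$. Then
$\kappa \leq d$, and $\kappa \leq 1+1/\ln \mu $ for $\mu >1$. In particular,
$\kappa \leq \varphi (\mu )$ and $\ln \kappa \leq \Lambda $. Let $S_{t}$ be the
current system before the $t$th query. Define
\begin{equation*}
W_{t}=\sum_{r\in S_{t}^{+}}\mu ^{l(r)},\qquad
P_{t}=\sum_{r\in S_{t}^{+}}(\mu +\mu ^{2}+\cdots +\mu ^{l(r)}),\qquad
\pi _{t}(r)=\frac{\mu ^{l(r)}}{W_{t}}.
\end{equation*}
We have $P_{t}\leq \kappa W_{t}$. Each rule $r$ containing the queried attribute
is refuted or shortened, so its contribution to $P_{t}$ decreases by at least
$\mu ^{l(r)}$. Merging equal left-hand sides can only decrease the sum further.
Therefore
\begin{equation*}
P_{t+1}\leq P_{t}-p(\pi _{t})W_{t}\leq (1-p(\pi _{t})/\kappa )P_{t}.
\end{equation*}
Fix $\ell \leq d$, consider consecutive steps with $d(S_{t})\leq \ell $, and put
$v_{t}=\ln (P_{t}/(\kappa \mu ^{\ell }))$. Then
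$v_{t}\leq \ln (W_{t}/\mu ^{\ell })\leq u(\pi _{t})$ and
$v_{t+1}\leq v_{t}-p(\pi _{t})/\kappa $.

We apply Lemma \ref{L4} in two ways. First, take $\ell =d$ and all steps. Since
$P_{t}\geq 1$, we can take $b=\ln \kappa +d\ln \mu $. The number of queries is
then
\begin{equation}
O(\kappa h(\Lambda +d\ln \mu )).  \label{E4}
\end{equation}
Second, for each $\ell $, take the steps with $d(S_{t})=\ell $, which are
consecutive. At these steps $P_{t}\geq \mu ^{\ell }$, so we can take
$b=\ln \kappa $. Summing over $\ell $, we obtain the bound
\begin{equation}
O(d\kappa h\Lambda ).  \label{E5}
\end{equation}
For $\mu \leq 2$, the bound (\ref{E4}) is $O(\varphi (\mu )h\Lambda )$. For
$\mu \geq 2$, we have $\kappa \leq 2$ and $d\ln \mu \leq \Lambda \ln \mu /\ln k$,
so the smaller of (\ref{E4}) and (\ref{E5}) is $O(\varphi (\mu )h\Lambda )$.

\emph{Lower bound for $1\leq \mu \leq 2$.} Let $t$ be the largest integer such
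that $t\leq q$ and $\mu ^{t-1}\leq 2$. Then $t=q$ or $t>\ln 2/\ln \mu $, so
$t=\Omega (\varphi (\mu ))$. Take the layout with standard blocks and $t$ decoys
in each block, in which $F_{c}$ contains only the all-ones assignment. In each
block, answer $1$ to the first $t-1$ decoys queried and $\ast $ to the last one.

Suppose that only decoys have been queried so far. A surviving block with
$2^{s}$ addresses has between $1$ and $t$ unqueried decoys. Its total weight
lies between $\gamma 2^{s}$ and $\gamma 2^{s+1}$, where $\gamma =q\mu ^{2q}$. So
in any copy with surviving rules, a largest surviving block carries more than
the fraction $1/(4g)=4/q$ of the weight. By (R), an unqueried decoy of this
block is heavier than every main attribute of the copy. Hence the next query is
again a decoy. A block is refuted only by its last decoy, so the algorithm makes
$NgLt$ queries. By (\ref{E3}), this is $\Omega (\varphi (\mu )dh\ln k)$.

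\emph{Lower bound for $\mu \geq 2$.} Let
$L^{\prime }=\min \{L,\lfloor \log _{2}\mu \rfloor \}$. For every pair $(t,s)$
with $1\leq t\leq q$ and $0\leq s<L^{\prime }$, take $g$ blocks with $t$ decoys
and $2^{s}$ addresses each. By (\ref{E3}), there are enough addresses. Again,
$F_{c}$ contains only the all-ones assignment. Answer $\ast $ to every query.

The weight of a block of type $(t,s)$ is proportional to $\mu ^{t}2^{s}$. Since
$\mu \geq 2^{L^{\prime }}$, the weights of different types differ by a factor of
at least $2$. So a heaviest surviving block of a copy carries more than the
fraction $1/(2g)$ of the weight of the copy. By (R), the algorithm queries only
decoys, and it needs one for each of the $NgqL^{\prime }$ blocks.

Since $L\leq (q/2)\log _{2}k$ and
$\lfloor \log _{2}\mu \rfloor \geq (\log _{2}\mu )/2$, we have
$qL^{\prime }\geq L\min \{q,\ln \mu /\ln k\}$. Together with Theorem \ref{T2},
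this gives
\begin{equation*}
H(\mathcal{A}_{\mu };d,k,h)\geq NgL\max \{1,\min \{q,\ln \mu /\ln k\}\}=
\Omega (\varphi (\mu )dh\ln k). \qedhere
\end{equation*}
\end{proof}

\begin{corollary}
\label{C2} Under the condition (\ref{E2}), the algorithm $\mathcal{A}_{2}$ has
worst-case depth $\Theta (dh\ln k)$, and no algorithm that simulates greedy
trees has a smaller order. For $d=h$, this order is $\Theta (h^{2}\ln k)$,
whereas the algorithm $\mathcal{A}_{1}$, which always queries a most frequent
attribute, has worst-case depth $\Theta (h^{3}\ln k)$.
\end{corollary}

Thus ignoring the lengths ($\mu =1$) and strongly preferring the longest rules
($\mu \geq k^{d}$) both lose a factor of order $d$. It remains to consider a
preference for short rules, as in \cite{JW90}.

\begin{theorem}
\label{T4} Let $0<\mu <1$, $t=\lceil 2/\log _{2}(1/\mu )\rceil $, and
$d\geq 8t$. Then
\begin{equation*}
\frac{h}{2d}\,2^{\lfloor d/(8t)\rfloor }\leq H(\mathcal{A}_{\mu };d,k,h)\leq
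hk^{d}.
\end{equation*}
In particular, for fixed $\mu $ and $k$, the worst-case depth is
$h\,2^{\Theta (d)}$ as $d\rightarrow \infty $.
\end{theorem}

\begin{proof}
Let $S\in \Sigma (d,k,h)$. Choose the value of each attribute $a$ independently
and uniformly from $V_{S}(a)$. Each attribute occurs in a realizable rule with
probability at least $k^{-d}$. By Lemma \ref{L2}, the realizable rules always
contain at most $h$ attributes in total. Hence $n(S)\leq hk^{d}$, which gives
the upper bound.

For the lower bound, note that $\mu ^{-t}\geq 4$, and let
$D=\lfloor q/t\rfloor \geq 1$. Take a complete binary tree of height $D$, and
give each vertex other than the root its own $t$ decoys. Give each leaf its own
address $c$. Let $Z_{c}$ consist of the decoys on the path to this leaf, and let
$F_{c}$ contain only the all-ones assignment. On the system of this layout,
answer $\ast $ to the last queried decoy of each leaf and $1$ to all other
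decoys.

Fix a copy. Call a vertex \emph{finished} if all its decoys have been queried;
in particular, the root is finished. Call a vertex \emph{open} if it is not
finished but all its proper ancestors are. We prove that the following
properties hold throughout the computation.

\begin{itemize}
\item[(a)] Every queried attribute of the copy is a decoy of a vertex whose
proper ancestors are all finished.

\item[(b)] The open vertices, if there are any, can be listed as
$w_{1},\ldots ,w_{m}$ so that their levels satisfy
$j_{1}<\cdots <j_{m-1}\leq j_{m}$ and no decoy of $w_{1},\ldots ,w_{m-1}$ has
been queried.
\end{itemize}

Both properties hold initially. Suppose that they hold before a query in this
copy. By (a), the surviving rules are those of the leaves in the subtrees of the
open vertices. If an open vertex has level $j$ and $i$ queried decoys, then the
rules of its subtree have total weight
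\begin{equation*}
\gamma \,2^{-j}\mu ^{-(j-1)t-i},
\end{equation*}
where $\gamma $ does not depend on the vertex. This is also the weight of each
of its unqueried decoys. A decoy of a proper descendant has at most half of this
weight.

The displayed weight increases with $i$, and for $i=0$ it at least doubles from
one level to the next. By (b), the subtree of $w_{m}$ is a heaviest one, and the
subtrees of $w_{1},\ldots ,w_{m-1}$ together weigh at most twice as much. So
$w_{m}$ carries at least one third of the weight of the copy. Since $1/3>2/q$,
property (R) shows that the query is a decoy of a heaviest open vertex. This
vertex is $w_{m}$, unless $w_{m-1}$ and $w_{m}$ have the same level and no
queried decoys; in that case we may exchange their names. If $w_{m}$ becomes
finished, it is replaced in the list by its two children, or removed if it is a
leaf. Properties (a) and (b) are preserved.

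The algorithm cannot stop while some vertex is open. So it queries all
$t(2^{D+1}-2)\geq 2^{D}$ decoys of each copy. It remains to note that
$N\geq h/(8q)\geq h/(2d)$ and $D\geq \lfloor d/(8t)\rfloor $.
\end{proof}

\section{Conclusions\label{S5}}

For $k\geq 2$, the worst-case depth for the algorithm $\mathcal{A}^{EAR}$ is
$\Theta (h^{3}\ln k)$, so the analysis in \cite{DM24} loses only a constant
factor. Among algorithms that never query a dominated attribute, the best
possible order is $\Theta (h^{2}\ln k)$, and the weights $2^{l}$ attain it. The
factor $\ln k$ is a cost of greedy choice itself, since the algorithm of
\cite{DM23b} does not incur it.

Two questions remain. Our polynomial bounds need not match for very short rules,
when $d<64$ or the condition (\ref{E2}) fails. Also, the systems that attain
these bounds are large and highly structured, and it would be useful to know
whether the same ranking of the algorithms holds for rule systems derived from
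data.

\end{document}
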